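# Short proofs for Nash product social welfare under Approval, Borda and Lexicographic scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the allocation of indivisible goods to agents whose additive utilities come from voting scores. Darmann and Schauer showed that the maximum Nash product social welfare can be found in polynomial time for Approval scores, and that the decision problem is NP-complete for Borda and for Lexicographic scores. We give short proofs of all three statements. Both hardness results follow from one construction, starting from 3-Dimensional Matching. In each case the threshold is an elementary upper bound on the Nash product, and it is attained exactly when a perfect matching exists. The Borda argument also gives NP-completeness for Quasi-Indifference scores (with a polynomial-time computable rational step size), a case that Darmann and Schauer left open.

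## 1 Introduction

When indivisible goods are divided among agents, one often asks each agent only for a ranking of the goods, or for the set of goods she approves of. Scores borrowed from voting then turn these reports into additive utilities. The product of the utilities, called the Nash product social welfare, is a standard measure of the quality of an allocation, since it rewards both large and evenly spread utilities.

Maximizing this product is NP-hard for general additive utilities (Roos & Rothe (2010)). Under a fixed scoring rule, however, a reduction cannot choose the numbers. It can only choose the rankings, and every position of every ranking must be filled. Darmann & Schauer (2014, 2015) determined the complexity for three such rules: the problem is in P for Approval scores, and NP-complete for Borda and for Lexicographic scores. The purpose of this paper is to prove their classification by short arguments.

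**Related work and our contribution.** For Lexicographic scores, Darmann & Schauer (2014) reduce from Cubic Monotone 1-in-3 Sat. They determine the shape of an optimal allocation by two exchange lemmas and eight structural steps. For Borda scores they announce a reduction from the same problem and omit the proof. Baumeister et al. (2017) prove hardness of egalitarian social welfare under these scores. More recently, Aggarwal et al. (2026) proved NP-hardness of the Nash product for superincreasing utilities with a common ranking, by a reduction from 3-Dimensional Matching with dummy goods. They also proved APX-hardness for utilities that drop by a factor of at least two from each rank to the next. Both classes let the reduction choose the numbers, so these statements do not imply hardness for Lexicographic scores. Our comparison rests on the 2014 version of Darmann and Schauer's paper and on the statements and overview of Aggarwal et al.; we have not examined the 2015 journal version or the full hardness proofs of Aggarwal et al.

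We use a single construction for Borda and Lexicographic scores, with one kind of agent and no exchange arguments. Its combinatorial core is due to Lenstra et al. (1990), who used it for scheduling: the triples of a matching instance are grouped by their first coordinate, and dummy items occupy all but one member of each group. Our contribution is to arrange these items in rankings for which an elementary upper bound on the Nash product is tight precisely on perfect matchings. For Borda scores the bound is the inequality of arithmetic and geometric means, familiar from reductions from Partition. For Lexicographic scores, it says that each item beyond an agent's favourite contributes a factor of at most $3/2$. This refines the usual factor-two bound for the whole bundle (cf. Aggarwal et al. (2026)). The Borda proof covers Quasi-Indifference scores without change.

For Approval scores, Darmann & Schauer (2014) use minimum cost flows, and Barman et al. (2018) give a greedy algorithm. The problem is also closely related to the optimal semi-matchings of Harvey et al. (2006). Our proof for this case is a compact combination of known ideas, namely augmenting paths and the classical majorization argument (cf. Hardy et al. (1934)).

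## 2 Formal Framework

### 2.1 Preliminaries

There is a set $A$ of $n$ agents and a set $R$ of $m$ items. An *allocation* $P$ partitions $R$ into possibly empty bundles $P(a)$, $a\in A$. Agent $a$ has utility $u_a(r)$ for item $r$, and we write
$$u_a(P)=\sum_{r\in P(a)}u_a(r),\qquad sw_N(P)=\prod_{a\in A}u_a(P).$$

The utilities are of one of the following types. In the first, each agent $a$ reports a set $S_a\subseteq R$. In the others she reports a strict ranking of $R$, and $rank_a(r)\in\{1,\dots,m\}$ is the position of $r$ in it.

- *Approval scores:* $u_a(r)=1$ if $r\in S_a$, and $u_a(r)=0$ otherwise.
- *Borda scores:* $u_a(r)=m+1-rank_a(r)$.
- *Lexicographic scores:* $u_a(r)=2^{m-rank_a(r)}$.
- *Quasi-Indifference scores:* $u_a(r)=1+\varepsilon\,(m-rank_a(r))$.

The step size $\varepsilon$ is usually taken to be small. We allow any positive rational $\varepsilon$ that is constant or computable from $m$ in time polynomial in $m$. The choice $\varepsilon=1$ gives Borda scores.

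### 2.2 Problem Definitions

**Definition 2.1** *(NPSW, for a fixed type of scores)*

GIVEN: Sets $A$ and $R$, the agents' reports, and a threshold $k$ in binary.

QUESTION: Does some allocation $P$ satisfy $sw_N(P)\ge k$?

The threshold is a natural number, except for Quasi-Indifference scores, where it may be rational. All four problems belong to NP, because $sw_N(P)$ can be computed from $P$ in polynomial time.

## 3 Complexity of NPSW

### 3.1 The easy case: NPSW-Approval

We need one textbook fact.

**Theorem 3.1** *(Augmenting paths; Berge (1957), cf. Schrijver (2003), Chapter 16) Given a matching $M$ in a bipartite graph, one can find in polynomial time a maximum matching that covers every vertex covered by $M$.*

**Theorem 3.2** *NPSW-Approval is in* P. *Moreover, an optimal allocation can be found in polynomial time.*

**Proof.** For $1\le j\le m$, let $G_j$ be the bipartite graph whose sides are $R$ and the set of *slots* $A\times\{1,\dots,j\}$, with item $r$ adjacent to slot $(a,h)$ if $r\in S_a$. Start with $M_0=\emptyset$. For $j=1,\dots,m$, use Theorem 3.1 to find a maximum matching $M_j$ of $G_j$ that covers all vertices covered by $M_{j-1}$. Let $P$ give each item matched by $M_m$ to the agent of its slot, and distribute any other items arbitrarily. We show that $P$ is optimal.

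For an allocation $Q$, put $N_j(Q)=\sum_{a}\min\{u_a(Q),j\}$. Then
$$N_j(Q)\le |M_j|\le N_j(P)\qquad(1\le j\le m).$$
The first inequality holds because each agent $a$ can match $\min\{u_a(Q),j\}$ approved items of $Q(a)$ to her slots in $G_j$. For the second, $M_j$ covers at most $j$ slots of $a$, and also at most $u_a(P)$ of them, since they remain covered in $M_m$. As $N_j=N_m$ for $j>m$, we have $N_j(Q)\le N_j(P)$ for all $j\ge1$.

Let $c_j=j^2/(j^2-1)>1$. For each integer $t\ge1$, telescoping gives $\prod_{j>t}c_j=(t+1)/t$, and induction on $t$ then gives
$$\prod_{j\ge2}c_j^{\min\{t,j\}}=2t. \tag{1}$$
Suppose $sw_N(Q)>0$. Then $N_1(P)\ge N_1(Q)=n$, so all utilities are positive under both allocations. Multiplying (1) over the agents yields
$$2^n sw_N(Q)=\prod_{j\ge2}c_j^{N_j(Q)}\le\prod_{j\ge2}c_j^{N_j(P)}=2^n sw_N(P).\qquad\square$$

### 3.2 The hard cases: NPSW-Borda and NPSW-Lexicographic

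**Definition 3.1** *An instance of* 3-Dimensional Matching *consists of disjoint sets $X,Y,Z$ of the same size $q\geq 1$ and a list of triples from $X\times Y\times Z$. It asks for a* perfect matching*, that is, $q$ of the triples that together cover $X\cup Y\cup Z$.*

This problem is NP-complete (Karp (1972)). We may assume that every $x\in X$ occurs in some triple, since otherwise the answer is no. Repeating a triple does not change the answer. So we may also assume that every $x\in X$ occurs in exactly $d$ triples of the list, for a common $d\ge2$.

**The construction.** Fix a number $\ell\ge d+1$. We will take $\ell=2d$ for Borda scores and $\ell=d+1$ for Lexicographic scores.

- The agents are the $n=dq$ triples of the list, counted with repetition.
- The $m=\ell q$ items form $\ell$ *levels* of $q$ items each. Level $d$ is $Y$, level $d+1$ is $Z$, and every other level $j\le\ell$ is $X\times\{j\}$. We write $\lambda(r)$ for the level of item $r$.
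- Agent $(x,y,z)$ has one *own* item on each level, and she ranks her own items first, in the order of their levels:
$$(x,1)\succ\dots\succ(x,d-1)\succ y\succ z\succ(x,d+2)\succ\dots\succ(x,\ell).$$
All other items follow in any order. If $\ell=d+1$, her own items end with $z$.

Items that are not her own have rank greater than $\ell$. Hence, for every agent $a$ and item $r$,
$$rank_a(r)\ge\lambda(r),\quad\text{with equality if and only if $r$ is an own item of $a$.}\tag{2}$$

Suppose the levels $1,\dots,\ell$ are partitioned into $d$ *blocks*, one of which is $\{d,d+1\}$. Call an allocation *regular* if the bundle of each agent consists exactly of her own items on the levels of one block.

**Lemma 3.3** *A regular allocation exists if and only if a perfect matching exists.*

**Proof.** *"If"-part:* Give $\{y,z\}$ to each agent $(x,y,z)$ of the matching. For each $x$, there remain $d-1$ agents with first coordinate $x$. Give them the $d-1$ bundles $\{x\}\times B$, where $B$ runs through the blocks other than $\{d,d+1\}$.

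*"Only-if"-part:* In a regular allocation, $Y\cup Z$ is partitioned among $q$ agents, each holding her own pair $\{y,z\}$. For each $x$, the $d-1$ sets $\{x\}\times B$ with $B\ne\{d,d+1\}$ are the bundles of $d-1$ of the $d$ agents with first coordinate $x$. So the $q$ agents holding $Y\cup Z$ have distinct first coordinates, and they form a perfect matching. $\square$

For each type of scores, it now suffices to choose $\ell$, the blocks and $k$ so that $sw_N(P)\ge k$ holds exactly for the regular allocations $P$. In both proofs below, the instance and the threshold are computable in polynomial time.

**Theorem 3.4** *NPSW-Borda and NPSW-Quasi-Indifference are* NP*-complete, even if $m=2n$.*

**Proof.** Let $s_j=1+\varepsilon(m-j)$ be the score of rank $j$, with $\varepsilon=1$ for Borda scores. Take $\ell=2d$, so that $m=2n$, and take the blocks $\{j,2d+1-j\}$ for $1\le j\le d$. Put
$$t=s_1+s_{2d},\qquad k=t^n.$$
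Observe that $s_i+s_j=t$ if and only if $i+j=2d+1$. In particular, a regular allocation gives every agent utility $t$, so its Nash product is $k$.

Conversely, let $sw_N(P)\ge k$. By the inequality of arithmetic and geometric means and by (2),
$$nt\le\sum_{a\in A}u_a(P)\le\sum_{r\in R}s_{\lambda(r)}=q\sum_{j=1}^{2d}s_j=nt.$$
So both inequalities are equalities. The first shows that every agent has utility $t$, and the second that she holds only own items. Since $t>s_1$, every agent holds at least two items, and since $m=2n$, she holds exactly two. Their scores add up to $t$, so their levels add up to $2d+1$. Thus $P$ is regular, and Lemma 3.3 completes the proof. $\square$

**Theorem 3.5** *NPSW-Lexicographic is* NP*-complete.*

**Proof.** Take $\ell=d+1$, so that $m=n+q$, and take the blocks $\{1\},\dots,\{d-1\},\{d,d+1\}$. Put
$$k=\Big(\frac32\Big)^{q}\prod_{j=1}^{d}2^{(m-j)q}.$$
This is an integer because $m>d$. In a regular allocation each block is used by $q$ agents. The block $\{j\}$ is worth $2^{m-j}$ and the block $\{d,d+1\}$ is worth $\frac32\cdot2^{m-d}$, so the Nash product is $k$.

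Conversely, let $sw_N(P)\ge k$. Then no bundle is empty. Let $b_a$ be the item of $P(a)$ that agent $a$ ranks highest. We have
$$u_a(P)\le\Big(\frac32\Big)^{|P(a)|-1}u_a(b_a),\tag{3}$$
with equality only if $P(a)$ is $\{b_a\}$, or consists of $b_a$ and the item that $a$ ranks directly after it. Indeed, a second item is worth at most $\frac12u_a(b_a)$, with equality only for that next item. With three or more items, $u_a(P)<2u_a(b_a)<(\frac32)^2u_a(b_a)$.

Multiplying (3) over the agents and using (2), we obtain
$$k\le sw_N(P)\le\Big(\frac32\Big)^{q}\prod_{a\in A}u_a(b_a)\le\Big(\frac32\Big)^{q}\prod_{a\in A}2^{m-\lambda(b_a)}\le k.$$
The last step holds because the $b_a$ are $n$ distinct items, and levels $1,\dots,d$ contain exactly $n$ items. Hence equality holds throughout. This means that (3) is tight for every agent, that each $b_a$ is an own item of $a$, and that the $b_a$ are precisely the items outside $Z$.

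Consequently, each $z\in Z$ is the second item of a two-item bundle, and its holder $a$ ranks it directly after $b_a$. As $b_a$ is an own item of level at most $d$, the next item in her ranking is her own item of the next level. The bundle is therefore her own pair $\{y,z\}$. These $q$ bundles exhaust $Y\cup Z$, and every other agent holds only $b_a$, an own item of level less than $d$. Thus $P$ is regular, and Lemma 3.3 completes the proof. $\square$

## 4 Conclusion

We have reproved the classification of Darmann and Schauer and extended it to Quasi-Indifference scores. The only outside results needed, besides the inequality of the means, are the augmenting path method and the NP-completeness of 3-Dimensional Matching. The two hardness proofs share their construction and differ in the number of levels, the blocks, and the inequality whose equality case is read off.

It would be interesting to know whether a similar argument proves hardness for every polynomial-time computable family of strictly decreasing positive scoring vectors.
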